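# PRIVATIZING A CONVEX OBJECTIVE ONCE: OPTIMAL RATES FOR DIFFERENTIALLY PRIVATE DECENTRALIZED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In private average consensus, a node can perturb its data once and then communicate over any network at no further privacy cost. Private gradient methods instead return to the raw data at every iteration. We determine the price of accessing the data only once in optimization. Consider a fixed number of nodes, each holding $r$ records that define convex Lipschitz losses in a fixed dimension $d$. Under record-level $(\epsilon,\delta)$-differential privacy, the optimal error for computing a minimizer together with the minimum value is, up to logarithmic factors,
$$(\epsilon r)^{-e_d},\qquad e_d=\min\Big\{1,\ \frac{d+7}{3d+1},\ \frac4d\Big\}.$$
This is also the optimal uniform error for privately releasing a convex objective. If only a minimizer is required, the rate is unchanged for $d\notin\{4,5\}$. In both formulations, one access matches the accuracy of iterative methods if and only if $d\le3$.

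**Key words.** Distributed optimization, Differential privacy, Functional perturbation, Directed graphs, Minimax rates

**AMS subject classifications.** 68P27, 68W15, 90C25, 52A27

## 1. Introduction

In decentralized convex optimization, $n$ nodes cooperate to solve
$$f^*=\min_{x\in\mathcal X}\Big[f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big],\tag{1.1}$$
where $f_i$ is the average loss of the $r$ records held by node $i$. The links may be directed, time-varying and narrow, and the messages must not reveal any individual record.

Ribero, Chen and Vikalo [21] study consensus and optimization under these constraints, and treat the two problems differently. Their consensus algorithm adds noise once. Every later message is post-processing, so the topology, the compression rule and the running time play no role in privacy. Their optimization algorithm reads the records whenever it computes a gradient, and must divide its privacy budget among the iterations.

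It is natural to ask whether optimization can be treated like consensus. Each node would publish a private substitute for $f_i$, and the network would run any non-private method on the substitutes for as long as it needs. The issue is accuracy. For fixed $n$ and $d$, noisy subgradient descent has error $\tilde O(1/(\epsilon r))$ [3]. We determine how close one can come with a single access to the data.

Our contributions are as follows.

- We construct a private mechanism that releases an average of $r$ convex Lipschitz losses with uniform error $\tilde O((\epsilon r)^{-e_d})$. It needs neither smoothness nor a finite data universe. It solves (1.1) to the same accuracy on every jointly connected directed network.
- We prove that every one-access algorithm has error $\Omega(n^{-1}(\epsilon r)^{-e_d})$ in the minimum value, even with unlimited communication. The exponent is therefore exact in every dimension.
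- We prove lower bounds for algorithms that output only a minimizer. They match the upper bound for $d\notin\{4,5\}$, and show a polynomial loss relative to iterative methods for every $d\ge4$.

| Exponent of $1/(\epsilon r)$ | $d\le3$ | $d=4$ | $d=5$ | $d\ge6$ |
|---|---|---|---|---|
| Unlimited accesses | $1$ | $1$ | $1$ | $1$ |
| One access: whole objective, or minimizer and value | $1$ | $11/13$ | $3/4$ | $4/d$ |
| One access: minimizer only | $1$ | in $[11/13,\,19/20]$ | in $[3/4,\,4/5]$ | $4/d$ |

The three terms in $e_d$ come from three kinds of hard losses: linear functions, functions with one finely corrugated crease, and quadratics covered with small bumps.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for the unit ball. Constants $c,C>0$ depend only on $d$ and may change between occurrences. We set $L=2+\ln(r/\delta)$, and $A\lesssim B$ means $A\le L^CB$. We write $[R]=\{0,\dots,R-1\}$.

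### 1.1. Related work and significance

Nozari, Tallapragada and Cortés [20] proposed perturbing local objectives rather than messages, by adding noise to their coefficients in an orthonormal basis. Other mechanisms for releasing functions use kernels [15] or Bernstein polynomials [1]. These works do not identify the optimal rate for convex losses. Iterative algorithms with record-level privacy and no trusted server are studied in [12, 21].

For one record per node, Smith, Thakurta and Upadhyay [22] gave a non-interactive algorithm with error $\tilde O((\epsilon^2n)^{-1/(d+1)})$. Applied to each record separately, it gives $\tilde O((\epsilon^2nr)^{-1/(d+1)})$ in our setting. Better bounds hold for smooth losses [24], and Dagan and Feldman [9] proved exponential lower bounds in high dimension. Those lower bounds do not apply to a node with many records, which can examine its own data adaptively before publishing anything.

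The strongest general tools for such a node come from query release. Private multiplicative weights [16], extended to minimization queries in [23], can be combined with Bronshtein's entropy bound for convex functions [5] to give the exponent $4/(d+8)$. Chaining, as in Błasiok, Bun, Nikolov and Steinke [4], raises this to $\min\{1/2,4/d\}$. Our upper bound for $d\ge8$ is thus within reach of known methods. For $d\le7$ we pass their limit of $1/2$ by adapting the queries to the geometry of the unknown objective.

Several ingredients are borrowed. Lemma 3.1 is a version of the relative-error mechanism of Ghazi et al. [13]. We include a proof, using the privacy argument for set cover from [14]. The volume-sensitive count in Lemma 3.2 is in the spirit of [2], and we obtain it from the self-concordance result of [6]. The lower bounds combine fingerprinting [7, 11] with nearly orthogonal geometric queries, as in the discrepancy approach of [18]. The creases have the parabolic scaling of curvelets [8], and the construction for $d=4$ uses a grid of the kind introduced by Elekes in incidence geometry.

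**Organization.** Section 2.1 gives the model, Section 2.2 the release mechanism, and Section 2.3 the results on optimization. Section 3 contains the proofs, and Section 4 concludes.

## 2. Private Decentralized Algorithms with One Data Access

### 2.1. Preliminaries

**Networks.** As in [21], the network is a sequence of directed graphs whose union over each window of $\mathcal B$ steps is strongly connected.

**Losses.** We take $\mathcal X=\mathbb B$ and identify a record with its loss. Let $\mathcal L$ be the class of convex 1-Lipschitz functions $\ell$ on $\mathbb B$ with $|\ell(0)|\le1$. We extend each loss to a convex 1-Lipschitz function on $\mathbb R^d$ by $x\mapsto\min_{y\in\mathbb B}(\ell(y)+|x-y|)$. Throughout, $1/r\le\epsilon\le1$ and $0<\delta\le1/2$.

**Definition 2.1 (Differential privacy).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in S]\le e^\epsilon\Pr[\mathcal M(D')\in S]+\delta$ for all events $S$ and all datasets $D,D'$ that differ in one record.

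We use the following standard facts [10]. Privacy is preserved by post-processing. For privacy parameters below 1, a query of Euclidean sensitivity $\Delta$ is made $(\epsilon,\delta)$-DP by Gaussian noise of standard deviation $2\Delta\sqrt{\ln(2/\delta)}/\epsilon$. Privacy parameters add under adaptive composition. Moreover, for $\epsilon<1$, a composition of $k$ mechanisms that are $(\epsilon/\sqrt{8k\ln(1/\delta')},\delta_0)$-DP is $(\epsilon,k\delta_0+\delta')$-DP.

**Definition 2.2 (One-access algorithm).** Each node applies an $(\epsilon,\delta)$-DP mechanism to its own records. The mechanisms may depend on public randomness, but not on the outputs of other nodes. All later computation is post-processing. It produces $\hat x\in\mathbb B$ and $\hat v\in\mathbb R$. The *solution error* is $\mathbb E f(\hat x)-f^*$, and the *value error* is $\mathbb E|\hat v-f^*|$.

A node's mechanism may perform any local computation. Only its dependence on the rest of the network is restricted.

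### 2.2. Differentially private release of a convex objective

The mechanism builds successively finer interpolation schemes. Put $a_j=4^{-j}$ and $Q_j=(1+2^{-j})\mathbb B$. A *kernel of level $j$* consists of a finite set $V_j\subset Q_{j-1}$ and, for each $x\in Q_j$, a probability distribution $K_j(x,\cdot)$ on $V_j$. This distribution must have mean $x$ and be supported within distance $2^{-j}$ of $x$. Write $K_j\ell(x)=\sum_vK_j(x,v)\ell(v)$.

For $j\ge1$, the queries of level $j$ are the Jensen gaps
$$q_j(\ell)_v=K_{j-1}\ell(v)-\ell(v),\qquad v\in V_j.\tag{2.1}$$
They are linear in $\ell$. For $\ell\in\mathcal L$ they lie in $[0,2\sqrt{a_j}]$. The kernels will be chosen so that the average gap over the records is at most $4a_j$. Since gaps are nonnegative, large gaps are then rare, and this makes their average cheap to estimate. Records with an unusually large total gap are rejected and handled in a later pass.

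The data are read by two routines: the Gaussian mechanism and the routine of Lemma 3.1. There are $O(L^4)$ calls in total. Each call is run with privacy parameters $(\epsilon,\delta)/(CL^4)$ for adding or removing a record, and with failure probability $1/(CL^4r)$. The terms *private routine* and *with high probability* refer to these values.

**Algorithm 2.1. Private release of a convex objective**

*Input:* $r$ losses. The constant $C_0$ is fixed in Section 3.3.

For $s=r,r/2,r/4,\dots$, while $s\ge1/\epsilon$, run the following pass. In the first pass $D$ contains all records. In later passes it contains those rejected in the preceding pass. Write $f_D=s^{-1}\sum_{\ell\in D}\ell$.

1. Let $J$ be the largest integer with $a_J\ge L^{C_0}(\epsilon s)^{-e_d}$. If $J<1$, set $g_s=0$ and end the pass without rejections.
2. Let $K_0$ be multilinear interpolation on a grid whose cells have diameter 1.
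3. For $j=0,\dots,J$:
   - (a) If $j\ge1$, reject and remove from $D$ every $\ell$ with $\|q_j(\ell)\|_1>8Ja_j|V_j|$.
   - (b) Estimate $f_D$ on $V_0$ by the Gaussian mechanism. Estimate $q_1(f_D),\dots,q_j(f_D)$ by Lemma 3.5.
   - (c) Use (2.1) to estimate $f_D$ on $V_1,\dots,V_j$ in turn, and extend the estimate to $Q_j$ by $K_j$.
   - (d) Let $g_s$ be a convex 1-Lipschitz function on $\mathbb R^d$ within $2a_j$ of this estimate on $Q_j$. If none exists, let $g_s=0$.
   - (e) If $j<J$, construct $K_{j+1}$ from $g_s$ by Lemma 3.3.

*Result:* an element $\tilde f\in\mathcal L$ nearest to $\sum_s(s/r)g_s$ in the uniform norm on $\mathbb B$.

#### 2.2.1. Privacy guarantees

**Theorem 2.3.** *Algorithm 2.1 is $(\epsilon,\delta)$-DP.*

*Proof.* The kernels and rejection rules are functions of earlier private outputs. Given these outputs, the rules act on each record separately. Replacing one record therefore changes the input of each call by at most one removal and one addition. Each routine is private whether or not its accuracy assumptions hold. In particular, step 3(a) enforces the sensitivity bound used in Lemma 3.5. Composition over the $O(L^4)$ calls completes the proof. ∎

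#### 2.2.2. Accuracy guarantees

**Theorem 2.4.** *If $f$ is the average of the $r$ input losses, then Algorithm 2.1 satisfies*
$$\mathbb E\sup_{x\in\mathbb B}|\tilde f(x)-f(x)|\lesssim(\epsilon r)^{-e_d}.$$

### 2.3. Differentially private decentralized optimization

**Algorithm 2.2. Optimization with one data access**

1. Each node $i$ computes $\tilde f_i$ by Algorithm 2.1.
2. The nodes use any non-private decentralized method to compute a minimizer $\hat x$ and the minimum value $\hat v$ of $\frac1n\sum_i\tilde f_i$ over $\mathbb B$.

**Corollary 2.5.** *The entire transcript of Algorithm 2.2 is $(\epsilon,\delta)$-DP, for any network, sparsification rule and running time. Its solution error and value error are $\lesssim(\epsilon r)^{-e_d}$, plus the error of the method used in step 2.*

*Proof.* Privacy follows by post-processing. A uniform perturbation of size $\alpha$ changes the minimum value by at most $\alpha$, and changes the suboptimality of any point by at most $2\alpha$. ∎

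*Remark 2.6.* Step 2 is possible with one bit per link and time step, if the nodes know $n$, $\mathcal B$ and their own indices. By Lemma 3.2(a,b), each $\tilde f_i$ is described to accuracy $\tilde O(\alpha)$ by $\tilde O(\alpha^{-d/2})$ rounded supporting planes. These can be broadcast bit by bit. Each bit reaches every node within $n-1$ windows when the nodes forward the OR of what they have received.

#### 2.3.1. Lower bounds

In the next two theorems, $n\ge2$ and $\delta\le c/r$.

**Theorem 2.7.** *Every one-access algorithm has value error at least $c\,n^{-1}(\epsilon r)^{-e_d}$ on some input.*

**Theorem 2.8.** *Every one-access algorithm has solution error at least $c\,n^{-1}(\epsilon r)^{-e_d'}$ on some input, where $e'_d=1$ for $d\le3$, $e'_4=19/20$, and $e'_d=4/d$ for $d\ge5$.*

Any release mechanism can be used in Algorithm 2.2. Theorem 2.7 with $n=2$ therefore shows that Theorem 2.4 is optimal up to logarithmic factors.

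#### 2.3.2. Utility–privacy tradeoff

Combining the upper and lower bounds gives the following statement.

**Corollary 2.9.** *Fix $n\ge2$ and $d$, and let $\delta\le c/r$. Up to powers of $L$, the minimax sum of the solution error and value error over one-access algorithms is $(\epsilon r)^{-e_d}$. For $d\notin\{4,5\}$, this is also the minimax solution error. Under either criterion, one access attains the rate $1/(\epsilon r)$ up to powers of $L$ if and only if $d\le3$.*

## 3. Formal Accuracy Analysis and Proofs

### 3.1. Sums with small coordinates

**Lemma 3.1.** *Let $M\lesssim r^d$, $K>0$ and $T\ge1$. Let $\mathcal Y\subset\{0,1\}^M$ be public, with $\ln|\mathcal Y|\le T$. There is a private routine on multisets of elements of $\mathcal Y$ with the following property. If there are at most $r$ input vectors and every coordinate of their sum is at most $K$, then with high probability it estimates every coordinate of the sum with error $\lesssim(K\sqrt T/\epsilon)^{1/2}$.*

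*Proof.* We may assume $T\le M$ and $K\le r$. Put $A=L^{C_1}(K\sqrt T/\epsilon)^{1/2}$ for a large constant $C_1$. If $A\ge K$, output zero. Otherwise set
$$\kappa=A/(6K),\qquad I=\lceil2(T+\ln r)/\kappa^2\rceil.$$
Let $p$ be the histogram of the input, and $|p|$ its total mass.

*Peeling.* Given a public positive measure $\hat p$ on $\mathcal Y$, start with $W=\emptyset$. Repeatedly select one of the following options, with probability proportional to $\exp(\eta\cdot\text{score})$:

- Stop. This option has score $A$.
- Choose an unused coordinate $v$ and a sign $\sigma$. The score is $\sigma(p-\hat p)(S_v)$, where $S_v=\{y\notin W:y_v=1\}$. If this option is selected, label the elements of $S_v$ by $\sigma$ and add them to $W$.

*The routine.* A phase starts with $\hat p$ uniform of mass 1 and performs $I$ peelings. After each peeling, it multiplies $\hat p(y)$ by $e^{\kappa\sigma}$ for every $y$ with label $\sigma$. It then picks one of the $I$ peelings uniformly at random, with its input measure $\hat p$ and final set $W$. It adds $\sum_{y\notin W}\hat p(y)y$ to the estimate and passes only the records in $W$ to the next phase. There are $CL$ phases.

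*Privacy.* Adding or removing a record $y$ changes only the scores of options that would put $y$ into $W$, and changes them by 1. Let $\pi_k$ be the conditional probability of selecting such an option at step $k$, under the first of two neighboring inputs. For $\eta\le1$, the likelihood ratio of a peeling is at most
$$e^\eta\prod_k\big(1+(e^\eta-1)\pi_k\big)\le\exp\Big(\eta+2\eta\sum_k\pi_k\Big).$$
The process $\mathbf 1\{y\notin W\text{ after step }k\}\exp(\sum_{i\le k}\pi_i)$ is a supermartingale, since $(1-\pi)e^\pi\le1$. Hence $\Pr[\sum_k\pi_k>1+\lambda]\le e^{-\lambda}$. A peeling is therefore $(\eta(3+2\ln(1/\delta_0)),\delta_0)$-DP for every $\delta_0\in(0,1)$.

By composition over $CLI$ peelings, the routine is private for a value of $\eta$ with
$$1/\eta\lesssim\sqrt I/\epsilon\lesssim K\sqrt T/(\epsilon A)=AL^{-2C_1}.$$
The hidden powers of $L$ do not depend on $C_1$.

*Accuracy.* A selection falls more than $A/2$ below the best score with probability at most $(2M+1)e^{-\eta A/2}$. For large $C_1$, with high probability this never happens. Then every selected set $S$ has score $\Delta\ge A/2$. At each stop, $|(p-\hat p)(S_v)|\le3A/2$ for all $v$. Thus each phase estimates the sum of the records outside $W$ within $3A/2$.

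It remains to show that no record survives all phases. Consider
$$\Psi=\sum_y\Big(p(y)\ln\frac{p(y)}{\hat p(y)}-p(y)+\hat p(y)\Big)\ge0.$$
If $|p|\ge1$, then $\Psi\le|p|(T+\ln r)$ at the start of a phase. A selected set satisfies $p(S)\le K$ and $\hat p(S)\le K+\Delta\le\Delta/(2\kappa)$. Its update changes $\Psi$ by at most
$$-\kappa\Delta+\kappa^2\hat p(S)\le-\kappa\Delta/2\le-\kappa^2p(S).$$
Each peeling therefore lowers $\Psi$ by at least $\kappa^2p(W)$, so the average of $p(W)$ over the phase is at most $|p|/2$. Counted on the event that all selections so far are accurate, the expected number of surviving records at least halves in each phase. After $CL$ phases, none survives with high probability. ∎

### 3.2. Ellipsoids adapted to a convex function

We use two published facts. First, a centered real log-concave random variable satisfies $|\mathbb EX^3|\le2(\mathbb EX^2)^{3/2}$ [6]. Second, suppose $\Phi$ is smooth on $\mathbb R^d$, has positive definite Hessian $H$, and is *self-concordant*, meaning $|D^3\Phi[y,y,y]|\le2(y^\top Hy)^{3/2}$. Then the norms $\|z\|_x=(z^\top H(x)z)^{1/2}$ satisfy [19, Theorem 2.1.1]
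$$(1-\|y\|_x)\|z\|_x\le\|z\|_{x+y}\le\frac{\|z\|_x}{1-\|y\|_x}\qquad\text{when }\|y\|_x<1.\tag{3.1}$$

**Lemma 3.2.** *Let $u$ be convex and 1-Lipschitz on $\mathbb R^d$, and let $0<t\le1$. There are inner-product norms $\|\cdot\|_x\ge|\cdot|/\sqrt t$ whose balls $E(x,\lambda)=\{y:\|y-x\|_x\le\lambda\}$ have the following properties.*

*(a) On $E(x,1/2)$, $u$ is within $Ct\ln(2/t)$ of any of its supporting planes at $x$.*

*(b) Every set $X\subset3\mathbb B$ is covered by at most $Ct^{-d/2}$ ellipsoids $E(x,1/3)$ with $x\in X$.*

*(c) For $0<h\le1$, there is a family of at most $Cht^{-(d+1)/2}$ ellipsoids $E(x,1/3)$, with $x\in3\mathbb B$, such that for every $v\in2\mathbb B$ the ball $v+h\mathbb B$ is either covered by the family or contained in $E(v,1/2)$.*

*Proof.* Let $U=u+|\cdot|^2/2$, let $U^*$ be its convex conjugate, and define
$$\Phi(x)=\frac{|x|^2}{2t}+\ln\int_{\mathbb R^d}\exp\Big(\frac{\langle x,g\rangle-U^*(g)}t\Big)\,dg.$$
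Let $g_x\in\partial U(x)$. We have
$$U(x)-\tfrac12|g-g_x|^2\le\langle x,g\rangle-U^*(g)\le U(x)-\tfrac12(|g-x|-1)_+^2.$$
The left inequality holds because $\nabla U^*$ is 1-Lipschitz. For the right inequality, bound the middle term by $U(x+y)-\langle y,g\rangle\le U(x)+|y|+|y|^2/2-\langle y,g-x\rangle$ and minimize over $y$. Integrating in $g$ gives
$$\big|t\Phi(x)-u(x)-|x|^2\big|\le Ct\ln(2/t).\tag{3.2}$$

The second and third directional derivatives of the logarithmic term are central moments of a log-concave variable. Hence $\Phi$ is self-concordant, with $H\succeq I/t$. We use its norms. For $\|y\|_x\le1/2$, (3.1) gives $\Phi(x+y)+\Phi(x-y)-2\Phi(x)\le1$. By (3.2), the corresponding second difference of $u$ is at most $Ct\ln(2/t)$. This proves (a).

Convexity and (3.2) give $|\nabla\Phi|\le C/t$ on $4\mathbb B$. Since $\nabla\Phi$ is injective, a change of variables and the divergence theorem give, respectively,
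$$\int_{4\mathbb B}\det H\le Ct^{-d},\qquad\int_{4\mathbb B}\operatorname{tr}H\le C/t.\tag{3.3}$$

Given $X\subset3\mathbb B$, take a maximal disjoint family of ellipsoids $E(x_i,1/8)$ with $x_i\in X$, and let $Z$ be its union. By (3.1), the integral of $\sqrt{\det H}$ over each member is at least $c$. By Cauchy–Schwarz and (3.3), the number of members is at most
$$Ct^{-d/2}\sqrt{\operatorname{vol}Z}.\tag{3.4}$$
For every $x\in X$, the ellipsoid $E(x,1/8)$ meets some $E(x_i,1/8)$. Applying (3.1) twice gives $\|x-x_i\|_{x_i}\le\frac18+\frac18(\frac87)^2<\frac13$. This proves (b).

For (c), let $\rho(x)=\|H(x)\|_{\rm op}^{-1/2}$, the smallest semiaxis of $E(x,1)$. By (3.1), $\rho(x+y)\ge\rho(x)-|y|$, so $\rho$ is 1-Lipschitz. If $\rho(v)\ge2h$, then $v+h\mathbb B\subset E(v,1/2)$. Otherwise this ball lies in $X=\{x\in3\mathbb B:\rho(x)\le3h\}$. Cover $X$ as above. On $Z$ we have $\rho\le4h$, so $\operatorname{tr}H\ge(4h)^{-2}$. Now (3.3) gives $\operatorname{vol}Z\le Ch^2/t$, and (3.4) gives the claim. ∎

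From now on all levels satisfy $a_j\ge1/r$, as they do in Algorithm 2.1. The next lemma builds a finer kernel from coarse knowledge of a function.

**Lemma 3.3.** *From a convex 1-Lipschitz function $g$ one can construct a kernel $K_{j+1}$, with $|V_{j+1}|\lesssim a_{j+1}^{-d/2}$, such that $K_{j+1}f-f\le a_{j+1}$ on $Q_{j+1}$ for every convex $f$ with $|f-g|\le4a_j$ on $Q_j$.*

*Proof.* Apply Lemma 3.2(b) to $g$, with $t=a_{j+1}$ and $X=Q_{j+1}$. Each $E(x_i,1/2)$ lies in $Q_j$. On it, $f$ differs from an affine function by at most $CLt$. The difference is convex, so it is $CLt$-Lipschitz in the norm $\|\cdot\|_{x_i}$ on $E(x_i,5/12)$.

Cover $E(x_i,1/3)$ by a grid whose cells have diameter $c/L$ in this norm. The grid has $O(L^d)$ vertices. Assign each $x\in Q_{j+1}$ to one cell containing it, and let $K_{j+1}(x,\cdot)$ be the multilinear interpolation weights. These reproduce affine functions, so the gap is at most $CLt\cdot c/L\le t$. The support lies within distance $\sqrt t$ of $x$, as required. ∎

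Part (c) of Lemma 3.2 shows that large gaps have a short description. Bronshtein's bound alone would give $b^{-d/2}$ in the next lemma. The additional factor $\sqrt{a/b}$ is needed for $d=4,5$.

**Lemma 3.4.** *Fix kernels $K_{j-1},K_j$ produced by Algorithm 2.1. Let $a=a_j$ and $a\le b\le2\sqrt a$. The set $\{q_j(\ell):\ell\in\mathcal L\}$ has a cover of radius $b$ in $\ell_\infty$ whose cardinality has logarithm $\lesssim a^{1/2}b^{-(d+1)/2}$.*

*Proof.* Apply Lemma 3.2(c) to $\ell$, with $h=2\sqrt a$ and $t=b/(CL)$. Choose $C$ so that the error in part (a) is at most $b/4$. The family has $\lesssim a^{1/2}b^{-(d+1)/2}$ ellipsoids.

For each ellipsoid, record a supporting plane at its center, rounded to accuracy $b/4$ on $4\mathbb B$. Also record its intersection with $V_{j-1}\cup V_j$. Ellipsoids have VC dimension at most $C$, so there are at most $(|V_{j-1}|+|V_j|+1)^C$ possible intersections. Each ellipsoid thus needs $O(L)$ bits.

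The description determines $\ell$ within $b/2$ at every covered point of $V_{j-1}\cup V_j$. If $v$ and the support of $K_{j-1}(v,\cdot)$ are covered, it determines $q_j(\ell)_v$ within $b$. Otherwise $v+h\mathbb B\subset E(v,1/2)$, so $q_j(\ell)_v\le b/4$, and we approximate it by zero. ∎

### 3.3. Proof of the upper bound

Consider a pass with parameter $s$ and $|D|\le s$. Put $m=\epsilon s$ and $\alpha=m^{-e_d}$.

**Lemma 3.5.** *Let $j\ge1$ and $a=a_j\ge\alpha$. Suppose every record of $D$ has passed the level-$j$ test in step 3(a), and every coordinate of $q_j(f_D)$ is at most $4a$. Then $O(L)$ private routines estimate $q_j(f_D)$ with $\ell_\infty$ error $\lesssim\alpha$, with high probability.*

*Proof.* Write $q=q_j(\ell)$ and $M=|V_j|\lesssim a^{-d/2}$. For each $b=a,2a,4a,\dots,2\sqrt a$, use a fixed rule to choose a point $z$ of the cover in Lemma 3.4 within $b$ of $q$. Set $q^{(b)}=b\lfloor(z-b)_+/b\rfloor$ coordinatewise, and set $q^{(4\sqrt a)}=0$. The entries of $q^{(b)}$ are nonnegative multiples of $b$, and $q-3b\le q^{(b)}\le q$. Decompose
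$$q=(q-q^{(a)})+\sum_b(q^{(b)}-q^{(2b)}).$$

The first term has Euclidean norm at most $3a\sqrt M$. The Gaussian mechanism estimates its sum over $D$, divided by $s$, with error $\lesssim a^{1-d/4}/m$. This is at most $\alpha$, since $\alpha\le a\le1$ and $\alpha\ge\max\{m^{-1},m^{-4/d}\}$.

The vector $(q^{(b)}-q^{(2b)})/b$ has entries in $\{-3,\dots,6\}$ and vanishes wherever $q<b$. It is therefore a bounded linear combination of nine binary vectors, the indicators of its nonzero values. Each of these is at most $q/b$ coordinatewise, and has three properties:

- It has at most $8JaM/b$ ones, by the test.
- Its sum over $D$ has coordinates at most $K=4sa/b$.
- It belongs to a public family with log-cardinality at most $T\lesssim a^{1/2}b^{-(d+1)/2}$.

We estimate its sum by the Gaussian mechanism or by Lemma 3.1, whichever has the smaller error bound. After multiplication by $b/s$, the two bounds are, up to powers of $L$,
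$$E_1=a^{(2-d)/4}b^{1/2}m^{-1},\qquad E_2=a^{5/8}b^{(3-d)/8}m^{-1/2}.$$
It remains to check that $\min\{E_1,E_2\}\le C\alpha$. Recall that $b^2\le4a$.

- For $d\le3$, we have $E_1\le2a^{(3-d)/4}/m\le2\alpha$.
- For $d=4$, we have $E_1^{9/13}E_2^{4/13}=(b^2/a)^{2/13}m^{-11/13}\le2\alpha$.
- For $d=5$, we have $E_1^{1/2}E_2^{1/2}=(b^2/a)^{1/16}m^{-3/4}\le2\alpha$.
- For $d\ge6$, the mean $E_1^{(d-3)/(d+1)}E_2^{4/(d+1)}$ does not depend on $b$. Its exponent of $a$ is $\frac{10-(d-2)(d-3)}{4(d+1)}<0$. It is thus at most its value at $a=b=\alpha$, where $E_1=E_2=\alpha$ because $m=\alpha^{-d/4}$. ∎

*Proof of Theorem 2.4.* The error bound in Lemma 3.5 does not depend on $C_0$. Neither does the error $\lesssim1/m$ of the Gaussian mechanism on the bounded-size set $V_0$. Since $J\le L$, we can choose $C_0$ so that both errors are at most $a_J/(J+1)$. With probability at least $1-1/r$, every call whose assumptions hold meets its error bound. We work on this event.

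Consider a pass that starts with $|D|\le s$. We claim that at the start of step $j$,
$$0\le K_if_D-f_D\le a_i\quad\text{on }Q_i,\qquad\text{for all }i\le j.\tag{3.5}$$
For $j=0$ this holds because $f_D$ is convex and 1-Lipschitz. Removing records preserves (3.5), because each record has a nonnegative gap.

Suppose (3.5) holds at step $j$. Then $q_i(f_D)\le4a_i$ for $1\le i\le j$. By Markov's inequality, step 3(a) rejects at most $s/(2J)$ records. Lemma 3.5 applies at all these levels. Since the kernels are averages, the errors in recursion (2.1) add up to at most $a_J$ on $V_j$. The extension to $Q_j$ has error at most $a_J+a_j\le2a_j$. Thus $f_D$ itself is a candidate in step 3(d), and $|g_s-f_D|\le4a_j$ on $Q_j$. If $j<J$, Lemma 3.3 gives (3.5) for $j+1$.

The pass rejects at most $s/2$ records, so the next pass also satisfies its size assumption. Its contribution to the final error is
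$$\lesssim(s/r)(\epsilon s)^{-e_d}\le(\epsilon r)^{-e_d},$$
since $e_d\le1$. The same bound holds when $J<1$, because $|f_D|\le2$ on $\mathbb B$.

There are $O(L)$ passes. Fewer than $1/\epsilon$ records remain at the end, and they contribute at most $2/(\epsilon r)$. Projecting onto $\mathcal L$ at most doubles the error. On the failure event the error is at most 4, which adds at most $4/r$ to the expectation. ∎

### 3.4. Proofs of the lower bounds

**Reduction to one node.** Give nodes $3,\dots,n$ zero losses. Let $Y$ be the output of node 1, together with the public randomness. It does not depend on the data of node 2. From $Y$ we can therefore simulate the algorithm for any $f_2\in\mathcal L$ of our choice.

If the worst-case solution error is $\alpha$, the simulation minimizes $f_1+f_2$ with expected error at most $n\alpha$. If the worst-case value error is $\alpha$, it estimates $f_1(x)$ with expected error at most $n\alpha$, for each $x\in\mathbb B$. Indeed, $f_2=|\cdot-x|$ gives $\min(f_1+f_2)=f_1(x)$.

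**The prior.** Node 1 holds $G\le r$ groups of $r_0=\lfloor r/G\rfloor$ records, padded with zero losses. A record is determined by its group and a sign vector $\sigma\in\{\pm1\}^T$. For each pair $i=(g,t)$ of a group and a coordinate, draw $\theta_i$ independently and uniformly from $[-1,1]$. Given $\theta$, the signs in coordinate $t$ of group $g$ have mean $\theta_i$, and all signs are independent. Let $\bar\sigma_i$ be their empirical mean, and let $\mu_i=\mathbb E[\bar\sigma_i\mid Y]$.

**Lemma 3.6.** *Put $\kappa=3\epsilon r_0/\sqrt T+6r_0\delta$. Then $\mathbb E|\mu|^2\le\kappa GT$. Moreover, let $w_i$ be bounded functions on a probability space $\Omega$, and let $S=\sum_i\bar\sigma_iw_i$. Every function $\zeta:\Omega\to[-1,1]$ computed from $Y$ and independent randomness satisfies*
$$\mathbb E\int_\Omega(|S|-\zeta S)\ \ge\ \frac13\int_\Omega\Big(\sum_iw_i^2\Big)^{1/2}-\Big(\mathbb E\Big\|\sum_i\mu_iw_i\Big\|_{L^2(\Omega)}^2\Big)^{1/2}.\tag{3.6}$$

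*Proof.* Fix a group $g$, with sign vectors $\sigma^1,\dots,\sigma^{r_0}$. Put $Z_k=\langle\mu_g,\sigma^k-\theta_g\rangle$. The posterior mean of $\theta_g$ given all records is $r_0\bar\sigma_g/(r_0+2)$. Hence
$$\sum_k\mathbb EZ_k=\frac{2r_0}{r_0+2}\,\mathbb E\langle\mu_g,\bar\sigma_g\rangle\ge\frac23\,\mathbb E|\mu_g|^2.$$

Define $Z_k'$ in the same way, but with $\mu_g$ evaluated on a run in which record $k$ is independently resampled given $\theta$. Then $\mathbb EZ_k'=0$ and $\mathbb E(Z_k')^2\le T$. Both variables are bounded by $2T$ in absolute value. Applying privacy to their positive and negative parts gives
$$\mathbb EZ_k\le\tfrac12(e^\epsilon-e^{-\epsilon})\mathbb E|Z_k'|+4T\delta\le2\epsilon\sqrt T+4T\delta.$$
Summing over records and groups proves the first claim.

The $\bar\sigma_i$ are independent and symmetric, with $\mathbb E|\bar\sigma_i|\ge1/2$. Khintchine's inequality, with constant $1/\sqrt2$, and Jensen's inequality give $\mathbb E|S|\ge\frac13(\sum_iw_i^2)^{1/2}$ pointwise. Finally, $\mathbb E\,\zeta S=\mathbb E\,\zeta\sum_i\mu_iw_i$, and Cauchy–Schwarz gives (3.6). ∎

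If $\hat S$ estimates $S$, then $\zeta=\operatorname{sign}\hat S$ satisfies $|S|-\zeta S\le2|\hat S-S|$. So (3.6) also bounds estimation error from below.

*Proof of Theorems 2.7 and 2.8.* We use four families of losses.

**(i) Linear losses.** Let $k=\lfloor1/\epsilon\rfloor$ records of node 1 all equal $1+x_1$, or all equal $-(1+x_1)$. Let all other records be zero. The two laws of $Y$ are $(1,ek\delta)$-indistinguishable, by applying privacy $k$ times. Every test thus errs with probability at least $1/4$ on one of them. The minimum values differ by $2k/(nr)$, and the wrong sign of $\hat x_1$ costs at least $k/(nr)$. Both worst-case errors are at least $c/(n\epsilon r)$.

This settles $d\le3$, and all cases in which $\epsilon r$ is bounded. In each remaining construction, $G$ and $T$ are of the order of powers of an integer $R$. We take the least $R$ with $G\sqrt T\ge C_2\epsilon r$. For large $C_2$ and $\delta\le c/r$, this makes $\kappa$ smaller than any prescribed constant. For large $\epsilon r$, it also gives $G\le r$ and $r_0/r\ge1/(2G)$.

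**(ii) Bumps: the exponent $4/d$ for both errors.** Let $h=1/R$ and $G=1$. Choose $T\asymp R^d$ points $x_t\in\frac12\mathbb B$ at mutual distances at least $2h$. Fix a smooth $\phi$ supported in $\mathbb B$, with $\phi(y)=y_1$ on $\frac12\mathbb B$. For a small constant $c_0$, the losses
$$\ell_\sigma(x)=\frac{|x|^2}4+c_0h^2\sum_t\sigma_t\,\phi\Big(\frac{x-x_t}h\Big)$$
belong to $\mathcal L$ and are $\frac14$-strongly convex. Apply (3.6) on the uniform space of indices $t$, with $w_t$ the indicator of $t$. Its right side is at least $1/3-\sqrt\kappa\ge1/6$.

Let $\mathbf e$ be the first coordinate vector. The value $f_1(x_t+h\mathbf e/2)$ is a known number plus $c_0h^2\bar\sigma_t/2$. So the value error is at least $ch^2/n$.

For the solution error, take $f_2(x)=-\langle x_t,x\rangle/2$. The minimizer of $f_1+f_2$ is $x_t-2c_0h\bar\sigma_t\mathbf e$. Put $\zeta(t)=-\operatorname{sign}\langle\hat x-x_t,\mathbf e\rangle$. By strong convexity, the suboptimality is at least $ch^2(|\bar\sigma_t|-\zeta(t)\bar\sigma_t)^2$. Averaging over $t$ and using Jensen's inequality again gives error at least $ch^2/n$. Since $\epsilon r\asymp R^{d/2}$, both bounds are of order $n^{-1}(\epsilon r)^{-4/d}$.

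The last two constructions give convex losses whose values and Lipschitz constants are bounded by $C$ on a ball of radius $C$. A fixed dilation and a constant multiplier make them $\frac18$-Lipschitz members of $\mathcal L$. This changes errors only by constant factors.

**(iii) Corrugated creases: the exponent $(d+7)/(3d+1)$ for the value error.** Write $x=(x',y)\in\mathbb R^{d-1}\times\mathbb R$. Groups are indexed by $(u,k)\in[R]^{d-1}\times[R^2]$, and coordinates by $t\in[R]^{d-1}$. Thus $G=R^{d+1}$ and $T=R^{d-1}$.

Fix nonzero smooth functions $\chi$ and $\psi$, supported in $(0,1)^{d-1}$ and $(0,1)$ respectively. Let $\phi=\psi^{(d)}$. For the group $(u,k)$, use the affine coordinates
$$\xi=Rx',\qquad\tau=R^2y-\langle u,\xi\rangle-k,$$
and define
$$w_{u,k,t}=\chi(\xi-t)\phi(\tau),\qquad\ell_{u,k,\sigma}=R^{-2}\Big(\sqrt{1+\tau^2}+|\xi|^2+c_0\sum_t\sigma_tw_{u,k,t}\Big).$$
In these coordinates the unperturbed bracket has Hessian at least $cI$ where $0\le\tau\le1$. The perturbations have disjoint supports and bounded Hessians. Hence the loss is convex for small $c_0$. Its gradient in $x$ is bounded on bounded sets, uniformly in $R$. The objective $f_1$ is a known function plus $c_0R^{-2}(r_0/r)S$.

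Let $\Omega=[0,1]^{d-1}\times[0,d]$ with the uniform measure. It contains all the supports. Each $w_i$ has squared norm of order $R^{-(d+1)}$, so $\int\sum_iw_i^2\asymp R^{d-1}$. At any point, at most one pair $(k,t)$ contributes for each $u$, so $\sum_iw_i^2\le CR^{d-1}$. The first term of (3.6) is therefore at least $cR^{(d-1)/2}$.

To bound the second term, note that distinct $w_i$ have disjoint supports unless they share $t$ and have different slopes $u\ne u'$. In that case
$$\langle w_{u,k,t},w_{u',k',t}\rangle=\frac{R^{-(d+1)}}d\int\chi(\xi-t)^2\,\Gamma\big(\langle u-u',\xi\rangle+k-k'\big)\,d\xi,$$
where $\Gamma(v)=\int\phi(\tau)\phi(\tau+v)\,d\tau$. The function $\Gamma$ is the $2d$-th derivative of a smooth function supported in $[-1,1]$. Integrating by parts $2d$ times in the direction $u-u'$ bounds the inner product by $CR^{-(d+1)}|u-u'|^{-2d}$. It vanishes for all but $C|u-u'|$ values of $k'$.

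The absolute row sums of the Gram matrix are thus at most $CR^{-(d+1)}$. By Lemma 3.6,
$$\mathbb E\Big\|\sum_i\mu_iw_i\Big\|^2\le CR^{-(d+1)}\kappa GT=C\kappa R^{d-1}.$$
For small $\kappa$, the right side of (3.6) is at least $cR^{(d-1)/2}$. The value error $\alpha$ then satisfies
$$n\alpha\ge cR^{-2}G^{-1}R^{(d-1)/2}=cR^{-(d+7)/2}.$$
Since $\epsilon r\asymp G\sqrt T=R^{(3d+1)/2}$, this gives the claimed exponent. Together with (i) and (ii), it proves Theorem 2.7.

**(iv) Creases on a grid: the exponent $19/20$ for the solution error when $d=4$.** We arrange for $f_1$ to be exactly affine on many short segments. A minimizer on such a segment reveals even a very small change of slope.

Write $x=(x',y)\in\mathbb R^3\times\mathbb R$ and $h=R^{-4}$. Groups are indexed by $(u,k)\in[R]^3\times[R^4]$, and coordinates by $t\in[R^2]^3$. Thus $G=R^7$ and $T=R^6$. Choose smooth functions $\chi_t$ with disjoint supports, equal to 1 on $R^{-2}(2t+[0,1]^3)$, whose derivatives of order $p\le2$ are $O(R^{2p})$. Define
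$$\gamma(x')=\frac{\langle u,x'\rangle}R+hk+h\sum_t\frac{1+\sigma_t}2\chi_t(x'),\qquad\ell_{u,k,\sigma}(x)=|y-\gamma(x')|+C|x'|^2.$$
The first and second derivatives of $\gamma$ are bounded. For large $C$, the loss is the maximum of the two convex functions $\pm(y-\gamma)+C|x'|^2$, and so is convex.

Let $\Omega$ be the uniform space of pairs $(z,j)$, where $z\in2Rt+[R]^3$ for some $t$, and $j\in[7R^4]$. It has $7GT$ elements. Associate with $(z,j)$ the segment $N=\{z/R^3\}\times[hj,h(j+1)]$. At $x'=z/R^3$,
$$\gamma/h=\langle u,z\rangle+k+(1+\sigma_t)/2$$
is an integer, so every loss is affine on $N$. Its slope is $-\sigma_t$ if $j=\langle u,z\rangle+k$, and otherwise does not depend on $\sigma$. Let $w_{u,k,t}$ be the indicator of
$$\{(z,j):z\in2Rt+[R]^3,\ j=\langle u,z\rangle+k\}.$$

After rescaling, the slope of $f_1$ on $N$ is $\lambda-c(r_0/r)S(z,j)$, where $\lambda$ is known and $|\lambda|\le1/8$. Take $f_2=\frac12\operatorname{dist}(\cdot,N)-\lambda y$. Since $f_1-\lambda y$ is $\frac14$-Lipschitz, projecting onto $N$ does not increase $f_1+f_2$. Parametrize $N$ affinely by $[-1,1]$, from bottom to top, and let $\zeta(z,j)$ be the position of the projection of $\hat x$. The suboptimality is at least
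$$chG^{-1}(|S|-\zeta S)(z,j).\tag{3.7}$$

We have $\sum_iw_i^2\le R^3$, with average $R^3/7$. The first term of (3.6) is therefore at least $R^{3/2}/21$.

For the second term, extend functions by zero to all $j\in\mathbb Z$, keeping the normalization of the norm, and take Fourier series in $j$. Fix a small constant $\eta$. Call a frequency $\omega\in\mathbb R/\mathbb Z$ *good* if $0,\omega,\dots,(R-1)\omega$ are $\eta/(2R)$-separated modulo 1. By a union bound over their differences, the other frequencies have measure at most $\eta$. Let $P$ be the orthogonal projection onto the good frequencies.

The large sieve inequality [17] states that if $\omega_1,\dots,\omega_p$ are $\Delta$-separated modulo 1, then the matrix $(e^{2\pi\mathrm i\omega_lz})$, with $z$ ranging over $R$ consecutive integers, has squared operator norm at most $R+1/\Delta$. For $z\in2Rt+[R]^3$, the Fourier series of $\sum_i\mu_iw_i$ is
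$$\sum_ue^{2\pi\mathrm i\omega\langle u,z\rangle}\sum_k\mu_{u,k,t}\,e^{2\pi\mathrm i\omega k}.$$
At good frequencies, apply the large sieve in each of the three coordinates. Parseval's identity and Lemma 3.6 then give
$$\mathbb E\Big\|P\sum_i\mu_iw_i\Big\|^2\le\frac{(3R/\eta)^3\,\mathbb E|\mu|^2}{7GT}\le4\kappa\eta^{-3}R^3.$$

For each $z$, the function $w_i(z,\cdot)$ is zero or the indicator of one point, so its Fourier series has constant modulus. Conditional Jensen's inequality and the independence of the $\bar\sigma_i$ give
$$\mathbb E\Big\|(I-P)\sum_i\mu_iw_i\Big\|^2\le\mathbb E\|(I-P)S\|^2\le\eta\sum_i\|w_i\|^2=\eta R^3/7.$$

Choose $\eta$ small, and then $\kappa$ small. The right side of (3.6) is then at least $cR^{3/2}$. By (3.7), the solution error $\alpha$ satisfies
$$n\alpha\ge cR^{-4}R^{-7}R^{3/2}=cR^{-19/2}.$$
Since $\epsilon r\asymp G\sqrt T=R^{10}$, the exponent is $19/20$. Together with (i) and (ii), this proves Theorem 2.8. ∎

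## 4. Conclusion

We determined, up to logarithmic factors and in every fixed dimension, the optimal accuracy with which a convex objective can be privately released. For a fixed number of nodes, this also gives the optimal accuracy for computing a minimizer and the minimum value after a single access to the data. The strategy of privatizing once extends from consensus to optimization with only logarithmic loss in dimensions one to three. In every higher dimension it has a polynomial cost.

Three questions remain open. When only a minimizer is required, our bounds do not determine the exponent for $d=4,5$. The upper and lower bounds also differ by a factor $n$, so they do not give the joint dependence on $n$ and $r$ in large networks. Finally, our mechanism works with exponentially large covers, and we do not know whether the same rates can be attained in time polynomial in $r$.
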